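# On the Exact Strength of the Multi-Disjunctive Closure for Chance-Constrained Covering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study chance-constrained covering problems with continuous variables and finitely many scenarios. Each scenario has $m$ rows, and at most $k$ scenarios can be violated together. Cattaruzza, Labbé, Petris, Roland, and Schmidt proved that the closure of their multi-disjunctive inequalities is contained in the quantile closure, sometimes strictly. We show that this closure is a polyhedron and determine, as $k\to\infty$, the worst-case ratio between the optimal value and the bound it provides. The ratio is $(1+o(1))\ln k$ for $m=1$, it is $\Theta((k/\ln k)^{(m-1)/(2m-1)})$ for every fixed $m\ge2$, and it is $(0.638\ldots+o(1))\sqrt k$ if $m$ is unrestricted. For the quantile closure, the ratio is exactly $k+1$ for every $m$. The upper bounds allow arbitrary scenario probabilities, and the matching lower bounds use equiprobable scenarios.

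2020 *Mathematics Subject Classification.* 90C11, 90C15, 90C57.

*Key words and phrases.* Chance constraints, Covering problems, Multi-disjunctive inequalities, Quantile cuts, Closures.

## 1. Introduction

A chance-constrained covering problem with finite support has the form

$$\min_x\ c^\top x\quad\text{s.t.}\quad x\in F:=\left\{x\in\mathbb R^n_{\ge0}\colon p(\{s\in\mathcal S\colon A^sx\ge\mathbb 1\})\ge1-\tau\right\}.\tag{1}$$

Here, $\mathcal S$ is a finite set of scenarios with probabilities $p^s>0$, we write $p(T)=\sum_{s\in T}p^s$, and $\tau\in(0,1)$ is the risk tolerance. The costs $c_i$ are positive and the matrices $A^s\in\mathbb R^{m\times n}_{\ge0}$ have no zero row. The *violation number* of an instance is the largest cardinality of a set $T\subseteq\mathcal S$ with $p(T)\le\tau$. For equiprobable scenarios, it equals $\lfloor\tau|\mathcal S|\rfloor$.

The set $F$ is nonconvex in general, and we compare two convex relaxations of it. For $\alpha\in\mathbb R^n_{\ge0}$, let

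$$\beta^s_\alpha=\min\{\alpha^\top x\colon A^sx\ge\mathbb 1,\ x\ge0\},\qquad \beta_\alpha=\min\{\beta\colon p(\{s\colon\beta^s_\alpha\le\beta\})\ge1-\tau\}.$$

The *quantile closure* $\mathcal M$ consists of all $x\ge0$ that satisfy every quantile cut $\alpha^\top x\ge\beta_\alpha$.

For the second relaxation, take $T\subseteq\mathcal S$ with $p(T)>\tau$ and multipliers $\lambda^s$, $s\in T$, in the unit simplex $\Lambda^m\subset\mathbb R^m$. The *multi-disjunctive valid inequality* (MD-VI) of Cattaruzza et al. [5] is

$$\sum_{i=1}^nV_i(\lambda,T)\,x_i\ge p(T)-\tau,\tag{2}$$

where

$$V_i(\lambda,T)=\max_w\left\{\sum_{s\in T}w^s(\lambda^s)^\top A^s_{\cdot i}\colon\sum_{s\in T}w^s=p(T)-\tau,\ 0\le w^s\le p^s\right\}.$$

The points $x\ge0$ that satisfy all MD-VIs form the *multi-disjunctive closure* $\mathcal D$, called multi-$\mathcal D$ in [5]. The validity and closure results of that paper [5, Propositions 2 and 7] give

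$$\operatorname{conv}(F)\subseteq\mathcal D\subseteq\mathcal M,\tag{3}$$

together with an instance for which the second inclusion is strict. They do not say how close $\mathcal D$ is to either end of this chain.

For $Q\subseteq\mathbb R^n_{\ge0}$, let $v(Q)=\inf\{c^\top x\colon x\in Q\}$. For integers $m,k\ge1$, let $\mathcal I(m,k)$ be the class of instances with $m$ rows per scenario and violation number at most $k$. The numbers of variables and scenarios are unrestricted. We define

$$\Gamma_m(k)=\sup_{\mathcal I(m,k)}\frac{v(F)}{v(\mathcal D)},\qquad\Gamma_\infty(k)=\sup_{m\ge1}\Gamma_m(k),\qquad\kappa=\max_{t>0}\frac{1-e^{-t}}{\sqrt t}=0.638\ldots$$

**Theorem 1.** *For every instance of Problem (1), the closure $\mathcal D$ is a polyhedron. As $k\to\infty$, the following statements hold.*

1. *$\Gamma_1(k)=(1+o(1))\ln k$.*
2. *For every fixed $m\ge2$, with constants that depend only on $m$,*
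$$\Gamma_m(k)=\Theta\left(\left(\frac{k}{\ln k}\right)^{\frac{m-1}{2m-1}}\right).$$
3. *$\Gamma_\infty(k)=(\kappa+o(1))\sqrt k$.*

*In contrast, for all $m,k\ge1$,*

$$\sup_{\mathcal I(m,k)}\frac{v(F)}{v(\mathcal M)}=\sup_{\mathcal I(m,k)}\frac{v(\mathcal D)}{v(\mathcal M)}=k+1.\tag{4}$$

For example, with two rows per scenario, passing from quantile cuts to MD-VIs lowers the worst-case ratio from $k+1$ to $\Theta((k/\ln k)^{1/3})$.

**Outline and Contributions.** Section 2 discusses earlier results and the techniques that we borrow. In Section 3, we give an extended formulation of $\mathcal D$, which yields polyhedrality, and we prove (4). Section 4 contains the three upper bounds. The main work lies in the case of fixed $m\ge2$, where a large-deviation argument gains the logarithm in the denominator. Section 5 provides matching instances and completes the proof of Theorem 1. We close with open questions in Section 6.

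## 2. Literature Review

Quantile cuts appear in the work of Luedtke [13] and of Qiu et al. [15]. For equiprobable single-row scenarios, the latter paper identifies $\mathcal M$ with the closure of the simple-disjunctive cuts. Xie and Ahmed [17] interpret quantile cuts as projections of mixing inequalities, and they study the polyhedrality of the quantile closure and the effect of iterating it. The work closest to ours is [5]. It introduces the MD-VIs, extends the identity of [15] to Problem (1), proves (3), and shows that separation is NP-hard when $p(T)$ is prescribed. More recently, Pathy and Rahimian [14] have proposed intersection cuts for chance constraints with finite support.

The published worst-case guarantees that we know for general instances of Problem (1) are linear in $k$. For equiprobable scenarios, scaling a solution of the continuous relaxation gives the factor $k+1$; see Ahmed and Xie [2] and, for $m=1$, Takazawa et al. [16]. Jiang and Xie [12] prove the same factor for the ALSO-X method and show that it is tight for that method. Constant factors are available if the risk tolerance may be exceeded [18], which we do not allow. Our proof of the upper bound in (4) uses the scaling idea of [2, 16]. We are not aware of an earlier sublinear bound for $\mathcal D$.

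If the scenarios are equiprobable, $c=\mathbb 1$, and every row has the form $x_i\ge1$, then Problem (1) is the minimum union problem. With $N$ sets, it can be approximated within $O(\sqrt N)$ [7] and even within $O(N^{1/4+\varepsilon})$ [8]. These are algorithms for a special case, whereas Theorem 1 concerns a particular relaxation of the general problem, and we do not improve on them. Random set systems yield gaps for semidefinite and Sherali–Adams relaxations of the minimum union problem [8, 9]. Our lower bound for fixed $m\ge2$ uses the same kind of instance.

Several other ingredients come from the literature on covering problems. The truncated weights in Section 3 are those of the knapsack-cover inequalities of Carr et al. [4], which Bera et al. [3] applied to partial covering. Treating well-covered elements by scaling and the remaining ones by a coverage argument follows Inamdar and Varadarajan [11] and Chekuri et al. [6]. For $m=1$, we use the pipage rounding of Ageev and Sviridenko [1]. The set system in Section 5.3 is a standard gap example for maximum coverage; see again [1].

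## 3. Structure of the Closures

Let $g^s(x)=\min_j(A^sx)_j$, so that $x$ satisfies scenario $s$ exactly if $g^s(x)\ge1$. Given $T\subseteq\mathcal S$ with $r:=p(T)-\tau>0$, we define the *weights*

$$\pi^s=\min\{1,p^s/r\},\quad s\in T,$$

and write $\pi(U)=\sum_{s\in U}\pi^s$ for $U\subseteq T$.

In the definition of $V_i$, the equation can be relaxed to $\sum_sw^s\le r$, because the objective coefficients are nonnegative and $p(T)\ge r$. Every feasible $w$ satisfies $w^s\le r\pi^s$. Rescaling $w^s$ by $r\pi^s$ therefore turns (2) into

$$\sum_{i=1}^nx_i\max\left\{\sum_{s\in T}\pi^sw^s(\lambda^s)^\top A^s_{\cdot i}\colon w\in[0,1]^T,\ \sum_{s\in T}\pi^sw^s\le1\right\}\ge1.\tag{5}$$

### 3.1. An Extended Formulation

**Proposition 1.** *Let $p(T)>\tau$. A point $x\ge0$ satisfies the MD-VIs for $T$ and all $\lambda$ if and only if there are vectors $x^s\in\mathbb R^n$, $s\in T$, with*

$$0\le x^s\le x,\qquad\sum_{s\in T}\pi^sx^s\le x,\qquad\sum_{s\in T}\pi^sg^s(x^s)\ge1.\tag{6}$$

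*In particular, $\mathcal D$ is a polyhedron.*

*Proof.* The left-hand side of (5) is the maximum of $\sum_s\pi^s(\lambda^s)^\top A^sx^s$ over the polytope given by the first two conditions in (6). This function is bilinear in $\lambda$ and $(x^s)_{s\in T}$. By the minimax theorem, we may exchange the minimum over $\lambda$ with this maximum. Since $\min_{\lambda^s\in\Lambda^m}(\lambda^s)^\top A^sx^s=g^s(x^s)$, the equivalence follows.

The last condition in (6) can be written with additional variables as $A^sx^s\ge y^s\mathbb 1$ and $\sum_s\pi^sy^s\ge1$. Hence $\mathcal D$ is a finite intersection of projections of polyhedra. □

### 3.2. The Gap of the Quantile Closure

**Proposition 2.** *Equation (4) holds for all $m,k\ge1$.*

*Proof.* Let $x\in\mathcal M$ and suppose that $(k+1)x\notin F$. Among the scenarios violated by $(k+1)x$, choose an inclusion-minimal set $T$ with $p(T)>\tau$. Then $|T|\le k+1$. Let $\alpha^\top$ be the sum of one violated row from each scenario in $T$, so that $\alpha^\top x<1$. We have $\beta^s_\alpha\ge1$ for all $s\in T$ and thus $\beta_\alpha\ge1$, which contradicts $x\in\mathcal M$. Together with (3), this proves $v(\mathcal D)\le v(F)\le(k+1)v(\mathcal M)$.

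For the converse, we enlarge the example of [5]. Take $N>k$ equiprobable scenarios, $n=N$, $c=\mathbb 1$, and $\tau=k/N$. Scenario $s$ consists of $m$ copies of the row $x_s\ge1$. Then $\beta_\alpha$ is the $(k+1)$-st largest entry of $\alpha$, so $\mathbb 1/(k+1)\in\mathcal M$. The MD-VI for $T=\mathcal S$ reads $\sum_ix_i\ge N-k$. Thus $v(\mathcal D)/v(\mathcal M)\ge(k+1)(N-k)/N$, and we let $N\to\infty$. □

## 4. Upper Bounds

### 4.1. Reduction to a Residual Problem

Throughout Section 4, we fix an instance in $\mathcal I(m,k)$ and a minimizer $x$ of $c^\top x$ over $\mathcal D$. Since $0\notin\mathcal D$, we can scale $c$ so that $c^\top x=1$. The numbers $\mu_i=c_ix_i$ then define a probability measure $\mu$ on the variables, and our task is to bound $v(F)$.

For a parameter $\rho\ge2$, let

$$T=\{s\in\mathcal S\colon g^s(x)<1/\rho\}$$

be the set of scenarios violated by $\rho x$. If $p(T)\le\tau$, then $v(F)\le\rho$, which suffices for each choice of $\rho$ below. We thus assume $p(T)>\tau$ and use the weights $\pi^s$ that belong to $T$.

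A *completion* is a vector $z\ge0$ such that the scenarios of $T$ satisfied by $z$ have total weight at least $1$. Let $\zeta$ be the minimum cost of a completion. The *price* of variable $i$ in row $j$ of scenario $s$ is $u^s_{ji}=c_i/A^s_{ji}\in(0,\infty]$. It is the cost of satisfying this row with variable $i$ alone.

**Lemma 1.** *The following statements hold.*

*(a) $v(F)\le\rho+\zeta$.*

*(b) $|T|\le(k+1)\rho/(\rho-1)\le4k$.*

*(c) For $K>1$ and $s\in T$, let $y^s=\min_j\sum_{i\colon u^s_{ji}\le K}\mu_i/u^s_{ji}$. Then $y^s<1/\rho$ and $\sum_{s\in T}\pi^sy^s\ge1-1/K$.*

*Proof.* If $U\subseteq T$ has $\pi(U)\ge1$, then $p(U)\ge r$ and hence $p(T\setminus U)\le\tau$. So $\rho x+z\in F$ for every completion $z$, which proves (a).

For (b), let $\lambda^s$ select a row that attains $g^s(x)$. Using $w^s\le1$ in (5) gives $1\le\sum_s\pi^sg^s(x)<\pi(T)/\rho$. The $\lceil|T|/\rho\rceil$ scenarios of largest weight therefore form a set $U$ with $\pi(U)\ge1$. It follows that $|T|-\lceil|T|/\rho\rceil\le k$, which implies (b).

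For (c), the identity $\mu_i/u^s_{ji}=A^s_{ji}x_i$ gives $y^s\le g^s(x)<1/\rho$. Let $\lambda^s$ select a row that attains $y^s$. An entry of column $i$ with price above $K$ is smaller than $c_i/K$. Since $\sum_s\pi^sw^s\le1$, all such entries contribute at most $\sum_ic_ix_i/K=1/K$ to the left-hand side of (5). Since $w^s\le1$, the other entries contribute at most $\sum_s\pi^sy^s$. □

In the next two subsections, completions are assembled from purchases. The *purchase* $(i,u)$ increases $z_i$ by $u/c_i$. It costs $u$ and satisfies every row in which variable $i$ has price at most $u$. A row is *cheap* if it contains a price of at most $1/k$. By Lemma 1(b), all cheap rows of the scenarios in $T$ can be satisfied at total cost at most $4m$.

### 4.2. One Row per Scenario

**Proposition 3.** *We have $\Gamma_1(k)\le\ln k+O(\sqrt{\ln k})$.*

*Proof.* Let $k$ be so large that $\rho=K=\sqrt{\ln k}\ge4$, and set $\gamma=1+4/\rho\le2$. We first pay for the cheap rows. Let $T'\subseteq T$ consist of the scenarios whose row is not cheap.

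For each variable $i$, let $u_1<\dots<u_l$ be its distinct prices in $T'$ that are at most $K$. They all exceed $1/k$. To the purchase $f=(i,u_h)$, whose cost we denote by $u(f)$, we assign

$$\xi_f=\gamma\mu_i\left(\frac1{u_h}-\frac1{u_{h+1}}\right),\qquad\text{where }\frac1{u_{l+1}}:=0.$$

Let $J_s$ be the set of these purchases that satisfy $s\in T'$. Telescoping gives $\sum_{f\in J_s}\xi_f=\gamma y^s$. Moreover, $1-u_h/u_{h+1}\le\ln(u_{h+1}/u_h)$ implies

$$\sum_fu(f)\xi_f\le\gamma(1+\ln(Kk)).$$

We apply pipage rounding [1] to

$$\Phi(t)=\sum_{s\in T'}\pi^s\Big(1-\prod_{f\in J_s}(1-t_f)\Big),$$

starting at $t_f=1-e^{-\xi_f}\le\xi_f$. If two coordinates are fractional, we vary them in opposite directions while keeping $\sum_fu(f)t_f$ fixed. The function $\Phi$ is convex on this segment, so we can make one of the coordinates integral without decreasing $\Phi$. Eventually at most one coordinate is fractional, and rounding it up costs at most $K$.

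Including those with a cheap row, the scenarios now satisfied have weight at least

$$\sum_{s\in T}\pi^s(1-e^{-\gamma y^s})\ge\gamma\left(1-\frac1\rho\right)\sum_{s\in T}\pi^sy^s\ge\left(1+\frac4\rho\right)\left(1-\frac1\rho\right)^2\ge1.$$

Here we used $1-e^{-t}\ge t(1-t/2)$ and $\gamma y^s\le2/\rho$. Lemma 1(a) yields $v(F)\le\rho+4+K+\gamma(1+\ln(Kk))$, which is the claim. □

### 4.3. A Fixed Number of Rows per Scenario

We need a lower bound on the upper tail of a weighted sum of Bernoulli variables.

**Lemma 2.** *Let $d_1\ge\dots\ge d_t$, $D$, and $\ell$ be positive integers with $\sum_id_i\ge2D\ell$. Let $B_1,\dots,B_t$ be independent Bernoulli variables with mean $\theta$. Then*

$$\mathbb P\Big(\sum_id_iB_i\ge D\Big)\ge\min\left\{\theta,\ \big(1-(1-\theta)^\ell\big)^D\right\}.$$

*Proof.* If $d_1\ge D$, the probability is at least $\theta$. Otherwise, split the indices into consecutive blocks of length $\ell$, where the last block may be incomplete. Let $Q$ be the number of complete blocks. The entries of the first block sum to less than $D\ell$, and those of block $h+1$ sum to at most $\ell d_{h\ell}$. Hence $\sum_{h=1}^Qd_{h\ell}\ge D$.

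As all entries are at least $1$, the smallest entries of the first $\min\{Q,D\}$ blocks also sum to at least $D$. It thus suffices that each of these blocks contains an index with $B_i=1$. This has probability at least $(1-(1-\theta)^\ell)^D$. □

**Proposition 4.** *For fixed $m\ge2$, we have $\Gamma_m(k)=O((k/\ln k)^{(m-1)/(2m-1)})$.*

*Proof.* All implicit constants, including those in $\lesssim$ and $\gtrsim$, depend only on $m$, and $k$ is large in terms of $m$. Set $L=\ln k$ and $R=(k/L)^{(m-1)/(2m-1)}$, so that

$$R^m(RL/k)^{m-1}=1.\tag{7}$$

We use Lemma 1 with $\rho=R$ and $K=2$, and we have to show $\zeta\lesssim R$. We begin by paying for all cheap rows.

*Step 1: A homogeneous class of scenarios.* Discard the scenarios of $T$ with $\pi^sy^s<1/(16k)$. By Lemma 1, the remaining ones satisfy $\sum_s\pi^sy^s\ge1/4$ and $\pi^s,y^s\in[1/(16k),1]$.

To row $j$ of a remaining scenario $s$, we assign an integer *level* $b$ with $0\le b\le1+\log_2k$ and a set of variables $E^s_j$ such that

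$$\mu(E^s_j)\ge\frac{2^{1-b}y^s}{4(1+b)^2}\tag{8}$$

and the row is satisfied after any purchase $(i,2^{1-b})$ with $i\in E^s_j$. For a cheap row, take $b=0$ and the set of all variables. For any other row, let $E(b)=\{i\colon2^{-b}<u^s_{ji}\le2^{1-b}\}$. Then $\sum_{b\ge0}2^b\mu(E(b))\ge y^s$. As $\sum_{b\ge0}(1+b)^{-2}<2$, some $E(b)$ satisfies (8). This set is nonempty, so $2^{1-b}>1/k$.

Order the rows of each scenario so that their levels satisfy $b_1\le\dots\le b_m$. The *type* of $s$ is $(a,h,b_1,\dots,b_m)$, where the integers $a$ and $h$ are determined by

$$\pi_0:=\frac{2^a}{RL}\le\pi^s<2\pi_0,\qquad y_0:=\frac{2^{h-a}RL}{k}\le y^s<2y_0.$$

Every type that occurs has $h\ge-5$ and $H:=1+|a|+|h|+b_m\lesssim L$. There are $O(H^{m+1})$ types with a given value of $H$, so the sum of $H^{-m-3}$ over all types is $O(1)$. Consequently, there is a type whose set of scenarios $T_0$ satisfies

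$$M\pi_0y_0\gtrsim H^{-m-3},\qquad M:=|T_0|.\tag{9}$$

We fix this type. It suffices to satisfy at least $1/\pi_0$ scenarios of $T_0$ at cost $O(R)$. Since $y_0<1/R$, Inequality (9) gives $\pi_0M\ge2^m$ for large $k$. Define

$$u_j=2^{1-b_j}\le2,\qquad\eta=\frac{y_0}{4H^2},\qquad\theta=\eta R\le\frac14,\qquad W=\pi_0M\theta^m.$$

By (8), we have $\mu(E^s_j)\ge\eta u_j$ for all $s\in T_0$ and all $j$. By (7) and (9),

$$W\gtrsim H^{-3m-3}y_0^{m-1}R^m=H^{-3m-3}\,2^{(h-a)(m-1)}.\tag{10}$$

Let $\nu=\max\{0,a+b_m\}$ and $f=\nu-a$. We have $0\le b_m\le f$, $|a|\le\nu+f$, and $|h|\le2h+15$. Hence $H\le(1+\nu)(16+2(f+h))$. Since $h-a=f+h-\nu$ and $f+h\ge-5$, we obtain

$$W\gtrsim\frac{2^{-\nu(m-1)}}{(1+\nu)^{3m+3}}\cdot\inf_{t\ge-5}\frac{2^{t(m-1)}}{(16+2t)^{3m+3}}\gtrsim2^{-m\nu}.\tag{11}$$

*Step 2: Satisfying the rows one after another.* We say that variable $i$ *serves* row $j$ of scenario $s$ if $i\in E^s_j$. Let $U\subseteq T_0$ and fix $j$. Averaging with respect to $\mu$ gives the following fact.

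**(A)** Some variable serves row $j$ in at least $\eta u_j|U|$ scenarios of $U$.

For $\vartheta\in(0,1]$, apply (A) up to $\lceil\vartheta/(\eta u_j)\rceil$ times, each time to the scenarios not yet served. As $1-e^{-\vartheta}\ge\vartheta/2$, we get a second fact.

**(B)** Some set $I$ of variables with $u_j|I|\le\vartheta/\eta+2$ serves row $j$ in at least $\vartheta|U|/2$ scenarios of $U$.

Apply (B) with $\vartheta=2(\pi_0M)^{-1/m}\le1$ to $j=1,\dots,m$. Each time, make the purchases $(i,u_j)$ for $i\in I$ and keep only the served scenarios. At least $M(\vartheta/2)^m=1/\pi_0$ scenarios end up satisfied, so

$$\zeta\le4m+m\,(2RW^{-1/m}+2).$$

This proves the claim if $W\ge1$. By (11), it also proves the claim if $\nu\le\nu_0$, where $\nu_0\ge1$ is a constant that depends only on $m$ and is chosen in Step 3. If $\pi_0\ge1/R$, we can satisfy $\lceil1/\pi_0\rceil$ scenarios of $T_0$ row by row at cost at most $2m(R+1)$. We may therefore assume

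$$W<1,\qquad\nu=a+b_m>\nu_0,\qquad2^a<L.$$

Now (10), $H\lesssim L$, and $h\ge-5$ give $2^{h-a}\le L^{O(1)}$ and $W\ge L^{-O(1)}$. In particular, $\theta\le y_0R\le L^{O(1)}k^{-1/(2m-1)}$. We also have $\theta\ge R/(128kH^2)$. For large $k$, it follows that

$$\frac1k\le\theta\le k^{-1/(2m)},\qquad\omega:=\frac{W}{2^m\theta}\ge10.\tag{12}$$

Set

$$\Delta=\frac{u_m}{\pi_0R}=2^{1-\nu}L.$$

If $\Delta\le1$, apply (B) with $\vartheta=\theta$ to rows $1,\dots,m-1$, at cost at most $R+2$ each. At least $M(\theta/2)^{m-1}=2\omega/\pi_0$ scenarios remain. Satisfying row $m$ separately in $\lceil1/\pi_0\rceil$ of them costs at most $R+2$, and we are done.

*Step 3: The case $\Delta>1$.* We handle the last two rows together. Apply (B) with $\vartheta=\theta$ to rows $1,\dots,m-2$ and make the corresponding purchases. Then apply (B) with $\vartheta=1$ to row $m-1$, but do not purchase anything yet. We obtain a set $I$ with $u_{m-1}|I|\le1/\eta+2$ and a set $T_1\subseteq T_0$ of

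$$M_1\ge\frac M2\left(\frac\theta2\right)^{m-2}=\frac{2\omega}{\pi_0\theta}$$

scenarios. In each of them, the first $m-2$ rows are satisfied and row $m-1$ is served by a variable of $I$. We assign each scenario of $T_1$ to one such variable.

Let $d=\lceil\eta u_mM_1/2\rceil$. Since $\eta u_mM_1/2\ge\Delta\omega\ge1$, we have $\Delta\omega\le d\le\eta u_mM_1$. As long as at least $M_1/2$ scenarios of $T_1$ remain, (A) lets us remove a *group* of exactly $d$ scenarios whose last rows are served by one common variable. The number $G$ of these disjoint groups satisfies

$$G\ge\frac{M_1}{2d}\ge\frac{R}{2\theta u_m}.$$

Set $D=\lceil4\Delta\rceil\le5\Delta$ and $\ell=\lfloor d/(2D)\rfloor\ge\lfloor\omega/10\rfloor\ge\omega/20$. By $W<1$, (11), and (12), we have

$$1-(1-\theta)^\ell\ge1-e^{-\theta\omega/20}\ge\frac{W}{40\cdot2^m}\ge e^{-(m+1)\nu},$$

provided that $\nu_0$ is large enough. We also choose $\nu_0$ so large that $10(m+1)\nu2^{-\nu}\le1/(2m)$ for all $\nu>\nu_0$. Since $D\le10\cdot2^{-\nu}L$, it follows that

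$$\big(1-(1-\theta)^\ell\big)^D\ge e^{-L/(2m)}\ge\theta.$$

Let $J$ contain each element of $I$ independently with probability $\theta$. Call a group *good* if at least $D$ of its scenarios are assigned to variables in $J$. We apply Lemma 2 to the nonzero numbers of scenarios of a group that are assigned to the individual variables. It shows that every group is good with probability at least $\theta$.

Since $\mathbb E\,e^{|J|}\le e^{2\theta|I|}$, Markov's inequality shows that

$$|J|\le2\theta|I|+\ln(2/\theta)\tag{13}$$

fails with probability at most $\theta/2$. These outcomes contribute at most $\theta G/2$ to the expected number of good groups. Hence some $J$ satisfies (13) and has at least $\theta G/2\ge R/(4u_m)$ good groups.

We purchase $(i,u_{m-1})$ for all $i\in J$. By (12) and (13), this costs at most $2R+1+2\ln(2k)\lesssim R$. For $\lceil R/(4u_m)\rceil$ good groups, we then satisfy the last row with one purchase each, at total cost at most $R/4+2$. The number of satisfied scenarios is at least

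$$\frac{DR}{4u_m}\ge\frac{\Delta R}{u_m}=\frac1{\pi_0}.$$

Thus $\zeta\lesssim R$. □

**Remark 1.** Propositions 3 and 4 use the assumption $x\in\mathcal D$ only through the two MD-VIs in the proof of Lemma 1. Both are given explicitly in terms of $x$ and $c$, and their multipliers are unit vectors. These two upper bounds therefore require neither aggregation of rows nor exact separation.

### 4.4. Arbitrarily Many Rows per Scenario

**Proposition 5.** *We have $\Gamma_\infty(k)\le(\kappa+o(1))\sqrt k$.*

*Proof.* Fix $\delta\in(0,1/4)$, let $k$ be large in terms of $\delta$ alone, and set $\rho=k^{1/4}$. Take the vectors $x^s$ from Proposition 1. In this proof, we write $y^s=g^s(x^s)$ and $\sigma^s=c^\top x^s$. Then

$$y^s<1/\rho,\qquad\sum_{s\in T}\pi^sy^s\ge1,\qquad\sum_{s\in T}\pi^s\sigma^s\le1.$$

Discard the scenarios with $\sigma^s>y^s/\delta$ and those with $\pi^sy^s<\delta/(4k)$. Each of these two operations decreases $\sum_s\pi^sy^s$ by at most $\delta$. Partition the remaining scenarios into $O_\delta(\ln^2k)$ classes $C$ on which

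$$\pi_C\le\pi^s<(1+\delta)\pi_C,\qquad y_C\le y^s<(1+\delta)y_C.$$

Let $t_C=\lceil1/\pi_C\rceil\le2/\pi_C$. A class with $|C|<(1+1/\delta)t_C$ contributes at most $8/(\delta\rho)$ to $\sum_s\pi^sy^s$. For large $k$, all such classes together contribute at most $\delta$, and we discard them too. The remaining classes satisfy

$$\sum_C|C|\pi_Cy_C\ge\frac{1-3\delta}{(1+\delta)^2}.\tag{14}$$

Fix such a class and let $\sigma_C$ be the mean of $\sigma^s$ over $C$. Draw $t_C$ scenarios from $C$ uniformly without replacement, and let $z$ be the componentwise maximum of their vectors $x^s/y_C$. The vector $z$ satisfies all drawn scenarios, so it is a completion.

To bound its cost, write $x^s_i=w^s_ix_i$ with $w^s_i\in[0,1]$, and let $\bar w_i$ be the mean of $w^s_i$ over $C$. Conditional on the earlier draws, the expected value of $w^s_i$ in any draw is at most $\bar w_i|C|/(|C|-t_C)\le(1+\delta)\bar w_i$. With $s$ ranging over the drawn scenarios, we get

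$$\mathbb E\max_sw^s_i\le1-\mathbb E\prod_s(1-w^s_i)\le1-\max\{0,1-(1+\delta)\bar w_i\}^{t_C}.$$

The right-hand side is concave in $\bar w_i$, and $\sum_i\mu_i\bar w_i=\sigma_C$. Moreover, $\sigma_C\le1/(\delta\rho)$, so $1-(1+\delta)\sigma_C\ge e^{-(1+\delta)^2\sigma_C}$ for large $k$. Jensen's inequality, the bound $t_C\le1/\pi_C+1$, and the definition of $\kappa$ now give

$$y_C\zeta\le1-e^{-(1+\delta)^2\sigma_Ct_C}\le\kappa(1+\delta)\sqrt{\sigma_C/\pi_C}+(1+\delta)^2\sigma_C.$$

The last term is at most $(1+\delta)^3y_C/\delta\le2y_C/\delta$. We multiply by $|C|\pi_C$ and sum over the classes. Since $\sum_C|C|\pi_C\sigma_C\le1$, the Cauchy–Schwarz inequality yields

$$\left(\zeta-\frac2\delta\right)\sum_C|C|\pi_Cy_C\le\kappa(1+\delta)\sum_C\sqrt{|C|}\sqrt{|C|\pi_C\sigma_C}\le\kappa(1+\delta)\sqrt{|T|}.$$

By (14) and Lemma 1,

$$v(F)\le\rho+\frac2\delta+\kappa\,\frac{(1+\delta)^3}{1-3\delta}\sqrt{\frac{(k+1)\rho}{\rho-1}}.$$

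This bound does not depend on $m$. We let $k\to\infty$ and then $\delta\to0$. □

## 5. Lower Bounds

All instances in this section have $c=\mathbb 1$, $N=k+q$ equiprobable scenarios with $1\le q\le k$, and $\tau=k/N$. Their violation number is $k$, and a point is feasible exactly if it satisfies at least $q$ scenarios. Variable $i$ *occurs* in scenario $s$ if $A^s_{\cdot i}\ne0$.

**Lemma 3.** *Suppose that every variable occurs in at most $q$ scenarios. If $x\ge0$ satisfies $g^s(x)\ge q/(k+1)$ for all $s\in\mathcal S$, then $x\in\mathcal D$.*

*Proof.* Let $|T|=k+t$ with $1\le t\le q$, so that $\pi^s=1/t$. Set $x^s_i=(t/q)x_i$ if variable $i$ occurs in $s$, and $x^s_i=0$ otherwise. The first two conditions in (6) hold by assumption. Furthermore,

$$\sum_{s\in T}\pi^sg^s(x^s)=\frac1q\sum_{s\in T}g^s(x)\ge\frac{k+t}{k+1}\ge1.$$

The claim follows from Proposition 1. □

We also use that a binomial random variable $X$ satisfies

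$$\mathbb P(X\ge q)\le\frac{(\mathbb EX)^q}{q!}\le\left(\frac{e\,\mathbb EX}{q}\right)^q.\tag{15}$$

### 5.1. One Row per Scenario

**Proposition 6.** *We have $\Gamma_1(k)\ge\ln k-O(\ln\ln k)$.*

*Proof.* For large $k$, set

$$L=\ln k,\quad\delta=L^{-1},\quad y=L^{-4},\quad n=\lfloor k/L^{12}\rfloor,\quad u_0=L^8/n,\quad q=\lfloor(1-\delta)yk\rfloor.$$

Let $B=\ln(1/u_0)$, so that $L-O(\ln L)\le B\le L$. We draw the $N$ rows $a^\top$ independently as follows. First, draw $U$ with density $1/(Bu)$ on $[u_0,1]$. Given $U$, each entry $a_i$ independently equals $1/U$ with probability $yU$, and it equals $0$ otherwise.

Consider $x=\mathbb 1/n$. Given $U$, the variable $nUa^\top x$ is binomial with mean $nyU\ge L^4$. The Chernoff bound gives $\mathbb P(a^\top x<(1-\delta)y)\le e^{-L^2/2}$. The number of scenarios in which a fixed variable occurs is binomial with mean at most $2ky/B\le q/6$. By (15), it exceeds $q$ with probability at most $2^{-q}$. With probability $1-o(1)$, there is thus no zero row and Lemma 3 applies to $x$, which gives $v(\mathcal D)\le1$.

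Next, fix $z\ge0$ with $\mathbb 1^\top z\le(1-5\delta)B$, and let $X_i=a_iz_i$. Integration over $U$ gives

$$\sum_i\mathbb P(X_i\ge1-\delta)\le\sum_i\frac{yz_i}{(1-\delta)B}\le(1-4\delta)y.$$

If $\sum_iX_i\ge1$ although all $X_i$ are below $1-\delta$, then the sum over ordered pairs satisfies $\sum_{i\ne j}X_iX_j\ge\delta$. Conditioning on $U$ shows $\mathbb EX_iX_j=y^2z_iz_j$ for $i\ne j$. By Markov's inequality, this event has probability at most $y^2L^2/\delta=\delta y$. Hence

$$\mathbb P(a^\top z\ge1)\le(1-3\delta)y.$$

To treat all $z$ at once, we use the Vapnik–Chervonenkis inequality for halfspaces [10, Chapters 12 and 13]. For $N$ independent samples from a distribution on $\mathbb R^n$, it states that the empirical frequency of some halfspace differs from its probability by more than $\varepsilon$ with probability at most

$$8(N+1)^{n+1}e^{-N\varepsilon^2/32}.$$

For $\varepsilon=\delta y$, this tends to zero, because $N\varepsilon^2\ge k/L^{10}$ and $(n+1)\ln(N+1)=O(k/L^{11})$. With probability $1-o(1)$, every $z$ as above therefore satisfies at most

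$$(1-2\delta)yN\le(1-2\delta)(1+y)yk<q$$

scenarios. So there is an instance with $v(\mathcal D)\le1$ and $v(F)\ge(1-5\delta)B$. □

### 5.2. A Fixed Number of Rows per Scenario

**Proposition 7.** *For fixed $m\ge2$ and all sufficiently large $k$,*

$$\Gamma_m(k)\ge\frac1{26m}\left(\frac k{\ln k}\right)^{\frac{m-1}{2m-1}}.$$

*Proof.* Let $L$ and $R$ be as in (7), and set $q=\lceil RL\rceil$ and $n_0=\lceil12k/q\rceil$. For large $k$, we have $k/(RL)\le n_0\le13k/q$ and $mn_0\le k$. Take $m$ disjoint blocks of $n_0$ variables. Each scenario independently chooses one uniformly random variable from every block and requires $x_i\ge1$ for the $m$ chosen variables.

The expected number of occurrences of a variable is $N/n_0\le q/6$. By (15), with probability at least $1-k2^{-q}$, no variable occurs in more than $q$ scenarios. In this case, Lemma 3 applies to $x=\frac q{k+1}\mathbb 1$ and gives $v(\mathcal D)\le13m$.

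Now fix a nonempty set $J$ of at most $R/2$ variables. The number of scenarios whose variables all lie in $J$ is binomial. By (7), its mean is at most

$$N\left(\frac R{2n_0}\right)^m\le\frac q{6\cdot2^m}\cdot\frac{R^m}{n_0^{m-1}}\le\frac q{24}.$$

By (15), this number reaches $q$ with probability at most $e^{-q}$. There are at most $k^{R/2}\le e^{q/2}$ such sets $J$. With probability at least $1-e^{-q/2}$, every feasible point therefore has more than $R/2$ coordinates of value at least $1$. For large $k$, both events occur together with positive probability, and then $v(F)/v(\mathcal D)\ge R/(26m)$. □

### 5.3. Arbitrarily Many Rows per Scenario

**Proposition 8.** *We have $\Gamma_\infty(k)\ge(\kappa-o(1))\sqrt k$.*

*Proof.* Let $t$ attain the maximum that defines $\kappa$, and set $q=\lceil\sqrt{tk}\rceil$. Introduce a variable $x_Q$ for every $q$-element set $Q\subseteq\mathcal S$, so that $n=\binom Nq$. Scenario $s$ requires $x_Q\ge1$ for all $Q$ that contain $s$. Each variable occurs in exactly $q$ scenarios, and Lemma 3 gives $v(\mathcal D)\le nq/(k+1)$.

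A feasible point satisfies some set of $q$ scenarios, and only $\binom kq$ sets $Q$ avoid that set. Thus

$$v(F)\ge\binom Nq-\binom kq\ge n\left(1-(k/N)^q\right)\ge n\big(1-e^{-q^2/N}\big).$$

Since $q^2/N\to t$, we conclude that

$$\frac{v(F)}{v(\mathcal D)}\ge\frac{k+1}q\big(1-e^{-q^2/N}\big)=(\kappa-o(1))\sqrt k.\qquad\square$$

*Proof of Theorem 1.* Polyhedrality is part of Proposition 1, and (4) is Proposition 2. Statement 1 follows from Propositions 3 and 6, Statement 2 from Propositions 4 and 7, and Statement 3 from Propositions 5 and 8. □

## 6. Conclusion

For covering problems with continuous variables, we have determined the asymptotic worst-case strength of the multi-disjunctive closure in terms of the violation number. Its gap is sublinear however many rows the scenarios have, while the gap of the quantile closure is linear already for one row. The lower bounds also show that even exact separation of all MD-VIs cannot give a constant-factor guarantee.

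We obtained the leading constant for one row and for unrestricted $m$, but only the order of magnitude for fixed $m\ge2$. It remains open to find these constants and to describe the transition to $\kappa\sqrt k$ when $m$ grows with $k$. Our rounding arguments increase variables freely, so problems with upper bounds or other deterministic side constraints would need a separate analysis.
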